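# When Does a Frozen Representation Transfer? The Decision Boundary Determines the Required Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning often fixes a pre-trained encoder and trains a small head for each downstream task. Existing transferability bounds give sufficient conditions for this to work. We give a necessary condition that locally matches the trivial sufficient one, for the 0-1 loss and arbitrary target domains. Suppose that an encoder of width $n$, followed by ReLU heads of any fixed size, beats chance by a fixed amount on a smooth family of tasks. We prove that near a dense set of boundary points, a *smooth* encoder of the *same width* makes a *linear* probe exact. The original encoder need not be continuous or measurable. For tame families closed under shifting and rescaling the input, we obtain a global characterization: some frozen encoder transfers if and only if the decision boundaries are algebraic of bounded degree. These results give the exact width required for half-spaces, balls and polynomial classifiers. They also show that merging two classes of a planar softmax classifier produces a family for which no finite width suffices.

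## 1 Introduction

Transfer learning (TL) rests on the hope that one representation can serve many tasks. An encoder is trained once and frozen, and each user fits a head to their own labels and input distribution. Two basic questions follow. For which families of tasks does such a representation exist, and how wide must it be?

Analyses of TL mostly bound the target loss of a given encoder from above [2, 3, 4]. Mehra, Zhang and Hamm [1] give such a bound when both the domain and the label set change. They transform a reference classifier into a target classifier and require the result to lie in the class of heads. They ask for the exact conditions under which cross-domain, cross-task transfer succeeds, and they leave the 0-1 loss for future work.

Exact conditions require lower bounds against every encoder, and there are two obstacles. First, an encoder can be very irregular. For example, one real number can store the whole input. Second, a non-linear head combines many linear tests, so lower bounds for linear probes do not apply to it.

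We show that neither freedom helps near a generic point of a smooth decision boundary. We work in the distribution-free setting, where the encoder is fixed before the target domain is chosen. Our main contributions are:

- We prove that an arbitrary encoder with piecewise linear heads can be replaced, locally, by a smooth encoder of the same width with a linear probe (Theorem 1). Any fixed advantage over chance is enough.
- We characterize the transferable families among tame families closed under shifts and rescalings (Theorem 2). Either polynomial features work exactly, or every frozen encoder has worst-case error $1/2$.
- We show that the width must be at least the number of task parameters identifiable from a piece of the boundary, however large the fixed head (Corollary 2). We also find a family of infinite width among the transformed classifiers of [1] (Corollary 3).

## 2 Related Work

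**Analytical works on TL:** Target risk has been bounded through domain divergences [2], the conditional entropy of labels [3], task diversity [4] and task-relatedness [1]. These works evaluate or learn a representation. We ask whether a suitable one exists.

**Limits of linear probes:** The least dimension in which a family becomes linearly separable is its dimension complexity, or sign-rank [5, 6]. Approximate versions are studied in [7]. The classical lower bounds for explicit families fail in the presence of large monochromatic rectangles [8], and topological bounds have since been developed [9, 10]. Combining even two linear tests can greatly increase sign-rank [11, 12]. Our lower bounds allow any fixed number of tests.

**Semi-algebraic encodings:** An encoder with bounded piecewise polynomial heads is a semi-algebraic encoding of the input–task relation. Model theory studies such encodings under the name trace definability [13]. Counting rules them out for suitable random families, and incidence bounds restrict their dimension [14]. In particular, [15] implies that half-planes need width two. The family in Corollary 3 is o-minimal, so it has few sign patterns and large monochromatic rectangles [16]. We know of no earlier proof that it lacks such an encoding, and of no earlier characterization like Theorems 1 and 2. Abelson [17] proves related lower bounds when smoothness of the messages is assumed. Here smoothness is a conclusion.

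**Borrowed techniques:** Proposition 1 is the boosting argument of Moran and Yehudayoff [18]. Normalizing by a change of basis follows the spirit of Forster [6]. Gaining regularity by averaging is classical for functional equations [19]. Passing to lowest-order Taylor forms comes from de Boor and Ron [20].

## 3 Analysis of TL using the decision boundary

**Problem setting and notations:** A *task* is a $\pm1$-valued function on a subset of $\mathbb R^d$. An *encoder of width* $n\ge1$ is any map $g$ from inputs to $\mathbb R^n$. The class $\mathcal H_{n,k}$ consists of the heads
$$h(z)=\Phi(\operatorname{sign}\ell_1(z),\dots,\operatorname{sign}\ell_k(z)),$$
where the $\ell_i:\mathbb R^n\to\mathbb R$ are affine and $\Phi:\{-1,0,1\}^k\to\{\pm1\}$ is arbitrary. The decisions of a ReLU network with $N$ hidden units lie in $\mathcal H_{n,(N+1)2^N}$, at any depth. Heads that use polynomial tests of bounded degree are covered by appending monomials to $g$, which keeps the width finite. Proofs for this section are in App. A.

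**Definition 1 (Transfer width).** The worst-case transfer error of a family $\mathcal T$ is
$$\operatorname{err}_{n,k}(\mathcal T)=\sup_{A,B}\ \inf_{g:A\to\mathbb R^n}\ \max_{t\in B}\ \max_{\mu}\ \min_{h\in\mathcal H_{n,k}}\ \Pr_{x\sim\mu}[h(g(x))\ne t(x)].$$
Here $A\subset\mathbb R^d$ and $B\subset\mathcal T$ are finite, and $\mu$ ranges over distributions on the points of $A$ where $t$ is defined. The *transfer width* $\operatorname{tw}(\mathcal T)$ is the least $n$ such that $\operatorname{err}_{n,k}(\mathcal T)<1/2$ for some $k$. It is $\infty$ if there is no such $n$.

The encoder may depend on the finite sets of inputs and tasks, which only strengthens our lower bounds. Our upper bounds use a single encoder.

### 3.1 Transfer is all or nothing

**Proposition 1.** *If $\operatorname{err}_{n,k}(\mathcal T)<1/2$, then $\operatorname{err}_{n,k'}(\mathcal T)=0$ for some $k'$.*

A constant head has error at most $1/2$. So the error is exactly $1/2$ for every $k$ below the transfer width, and it is zero for large $k$ at that width. The lower bound also applies to the cross-entropy used in [1]. If every thresholding of a head's logit has error at least $1/2-\gamma$, its cross-entropy is at least $(1-2\gamma)\log2$ (App. A.2).

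### 3.2 Irregular encoders and non-linear heads do not reduce the local width

**Assumption 1.** The tasks are $t_\theta(x)=\operatorname{sign}f(x,\theta)$, where $f$ is smooth on a product of open subsets of $\mathbb R^d$ and $\mathbb R^p$. On the *boundary* $I=\{f=0\}$ we have $\nabla f\ne0$, and labels there are undefined.

A *window* is a product $\Omega=U\times V$ of open sets that meets $I$. We write $\operatorname{tw}(\Omega)$ for the transfer width of $\{t_\theta|_U:\theta\in V\}$.

**Definition 2 (Linear width).** The *linear width* $\operatorname{lw}(\Omega)$ is the least $n\ge1$ for which there are smooth maps $g:U\to\mathbb R^n$, $v:V\to\mathbb R^n$, $c:V\to\mathbb R$ and $u:\Omega\to(0,\infty)$ with
$$\langle v(\theta),g(x)\rangle+c(\theta)=u(x,\theta)f(x,\theta).$$

**Theorem 1.** *Under Assumption 1, every window satisfies $\operatorname{tw}(\Omega)\le\operatorname{lw}(\Omega)$. Conversely, every window with $\operatorname{tw}(\Omega)\le n$ contains a window $\Omega'$ with $\operatorname{lw}(\Omega')\le n$.*

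Consider the boundary points near which some width-$n$ encoder beats chance, and those near which a smooth width-$n$ encoder makes a linear probe exact. Theorem 1 says that these two open subsets of $I$ have the same closure.

The proof chooses a representation of least total dimension and takes a limit over finite sets. The main difficulty is that features may collapse towards hyperplanes at many different rates. Minimality and the connectedness of the input space rule this out. In the limit, one test vanishes on $I$, and averaging along $I$ makes its features smooth.

For a single encoder, failure is typical among tasks, even when the head size may depend on the task.

**Corollary 1.** *Suppose that no window in $U\times V$ has linear width at most $n$, and that every task in $V$ has a boundary point in $U$. Fix any $g:U\to\mathbb R^n$. For all $\theta\in V$ outside a meager set, and for all $k$ and $\gamma>0$, there is a finitely supported domain on which every head in $\mathcal H_{n,k}$ has error at least $1/2-\gamma$ for $t_\theta$.*

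### 3.3 A global characterization for families closed under rescaling

Here each task is locally constant on a dense open subset of $\mathbb R^d$. A family is *scale-closed* if, along with $t$, it contains $x\mapsto t((x-b)/\lambda)$ for all $b\in\mathbb R^d$ and $\lambda>0$. The tasks realized by an architecture whose inputs enter through a trainable affine layer have this property.

A *wall* of a task is a connected real-analytic hypersurface near each point of which the task takes opposite constant values on the two sides.

**Definition 3 (Tame family).** A family is *tame* if there is an $N$ with the following property. Each task agrees with a locally constant function outside the closures of at most $N$ walls and a closed finite union of submanifolds of codimension at least two.

A fixed architecture built from arithmetic, ReLU, sigmoid, tanh and softmax gives a tame family, when its decisions are restricted to the points where they are locally constant. This follows from analytic cell decomposition for the real exponential field [21].

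**Theorem 2.** *Let $\mathcal T$ be scale-closed. If $\operatorname{tw}(\mathcal T)\le n$, then every wall of every task lies in the zero set of a nonzero polynomial of degree at most $n$. If $\mathcal T$ is also tame, the following are equivalent.*

1. *$\operatorname{tw}(\mathcal T)<\infty$.*
2. *The walls are algebraic, of uniformly bounded degree.*
3. *One polynomial encoder, with heads from one class $\mathcal H_{n,k}$, computes every task exactly.*

For these families, no pre-training method makes transfer possible where polynomial features do not.

## 4 Analysis of specific task families

### 4.1 The width must cover the task parameters

*A larger head cannot compensate for a narrow encoder.*

**Corollary 2.** *Under Assumption 1, suppose that $I\neq\emptyset$, that $\nabla_xf\ne0$ on $I$, and that the boundaries of distinct tasks share no open piece. Then the transfer width is at least $p$. For $d\ge2$, the following widths are exact.*

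| Tasks on $\mathbb R^d$ | Transfer width | An optimal encoder |
|---|---|---|
| Half-spaces | $d$ | $x$ |
| Balls | $d+1$ | $(x,\lVert x\rVert^2)$ |
| Polynomial classifiers of degree at most $m$ | $\binom{d+m}{m}-1$ | Non-constant monomials |

*Proof.* Suppose the width is at most $n$, and take the window $U\times V$ from Theorem 1. The tasks with a boundary point in $U$ form a nonempty open subset of $\mathbb R^p$. On it, the map $\theta\mapsto[v(\theta):c(\theta)]\in\mathbb{RP}^n$ is continuous. It is injective because its value determines the boundary in $U$. Invariance of domain gives $p\le n$.

Half-spaces and balls have $d$ and $d+1$ such parameters. For polynomials, work near $x_2-x_1^m$ with the coefficient of $x_2$ fixed. These polynomials are irreducible, so distinct ones share no piece of a hypersurface. The listed encoders give the upper bounds. ∎

### 4.2 Merging softmax classes can make the width infinite

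*A simple transformation of a linear reference classifier can defeat every frozen encoder.* The model of [1] multiplies the reference probabilities by a label matrix. Take a three-class softmax classifier on $\mathbb R^2$ with logits $(\ell_1,\ell_2,0)$, and merge the first two classes. The resulting decision is
$$t(x)=\operatorname{sign}\big(e^{\ell_1(x)}+e^{\ell_2(x)}-1\big).\tag{1}$$

**Corollary 3.** *As $\ell_1,\ell_2$ range over affine functions with independent linear parts, the tasks (1) have infinite transfer width.*

*Proof.* The family is scale-closed, and $e^{x_1}+e^{x_2}=1$ is a wall. Suppose a nonzero polynomial $\sum_jp_j(x_1)x_2^j$ vanishes on it, and let $j$ be least with $p_j\ne0$. Along the wall, $x_2\sim-e^{x_1}$ as $x_1\to-\infty$. Dividing by $x_2^j$ gives $p_j(x_1)\to0$, which is impossible. Now apply Theorem 2. ∎

Fine-tuning six parameters solves all these tasks. No frozen encoder with a fixed ReLU or piecewise polynomial head beats chance uniformly on them. In contrast, the translates of the wall $e^{x_1}+e^{x_2}=1$ are all served by the encoder $(e^{x_1},e^{x_2})$. So closure under rescaling is needed in Theorem 2.

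## 5 Conclusion

We determined when a frozen representation serves a family of tasks on arbitrary domains. Near generic boundary points, the required width is that of a smooth linear description of the boundary. For tame scale-closed families, a finite width exists exactly when the boundaries are algebraic of bounded degree.

**Limitations.** Theorem 1 leaves a nowhere dense set of boundary points undecided. The hard domains are chosen after the encoder and may lie very close to the boundary. The proof uses compactness, so it gives no rate at which the head must grow as the margin shrinks. Heads with trainable transcendental units, including (1) itself, are outside our head class.

# Appendix

## A Proofs for Sec. 3

### A.1 Notation

| Symbol | Meaning, inside the current window $U\times V$ |
|---|---|
| $I_x$, $I_\theta$ | $\{\theta:f(x,\theta)=0\}$ and $\{x:f(x,\theta)=0\}$ |
| $N(S)$ | $\bigcup_{s\in S}I_s$, for $S\subset U$ or $S\subset V$ |
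| $P$, $Q$ | Subspaces, identified with their orthogonal projectors |
| $H^s$ | The local $L^2$ Sobolev space of order $s$ |

A set is *residual* if its complement is meager. We use three published results.

- **Kuratowski–Ulam** [22, Sec. 8.K]. Under a submersion, residual sets have residual preimages. A residual subset of the source is residual in the fiber over each point of some residual set.
- **Hörmander's $L^2$ theorem** [23, Sec. 4.3]. Let a homogeneous canonical relation project submersively to base manifolds of dimensions $d$ and $p$. Suppose its projections to the cotangent bundles have ranks at least $d+\kappa$ and $p+\kappa$. Then its Fourier integral operators of order at most $(2\kappa-d-p)/4$ are locally bounded on $L^2$.
- **Composition** [24, Sec. 2.8]. For $s\ge0$, a smooth function of a continuous $H^s$ map is in $H^s$.

### A.2 Transfer is all or nothing (Sec. 3.1)

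*Proof of Proposition 1.* Let $\operatorname{err}_{n,k}<1/2-\gamma$. Fix $A$, $B$, an encoder achieving this bound, and $t\in B$. By the minimax theorem, some distribution on heads is correct at every labeled point of $A$ with probability at least $1/2+\gamma$. The class $\mathcal H_{n,k}$ has finite VC dimension, and hence so does its dual. Uniform convergence gives $T=T(n,k,\gamma)$ heads whose empirical frequency of being correct is within $\gamma/2$ of this probability at every point. Their majority is exact and lies in $\mathcal H_{n,kT}$. ∎

For the remark on cross-entropy, let $q$ be the predicted probability of $+1$. The two possible losses are $\int_q^1dc/c$ and $\int_0^qdc/(1-c)$. Each is at least the integral of $1/\max(c,1-c)$ over the thresholds $c$ that misclassify the point. The integral of this weight over $(0,1)$ is $2\log2$, which gives the remark.

A *code of type* $(r_1,\dots,r_k)$ for $A\times B$ is a list of *tests*
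$$F_i(x,\theta)=\langle\phi_i(x),\psi_i(\theta)\rangle,\qquad\phi_i(x),\psi_i(\theta)\in\mathbb R^{r_i},$$
with no zero values, such that pairs with opposite labels have different sign vectors. A window *has this type* if every finite $A\times B$ inside it has such a code.

**Lemma 1.** *A window of transfer width at most $n$ has a type with all $r_i\le n+1$.*

*Proof.* Take exact heads from Proposition 1. Replace each $\ell_{i,\theta}(g(x))$ by the two tests $\ell_{i,\theta}(g(x))\pm\eta$. For small $\eta>0$, these are nonzero on $A\times B$ and determine the original sign. Add each entry of the truth table $\Phi_\theta$ as a test of dimension one. ∎

### A.3 Geometry of the boundary

On $I$, put
$$\rho=\operatorname{rank}\begin{pmatrix}0&\nabla_\theta f^\top\\ \nabla_xf&\nabla^2_{x\theta}f\end{pmatrix}.$$
Multiplying $f$ by a nowhere zero function does not change $\rho$. A window is *curved* if $\nabla_xf\ne0$, $\nabla_\theta f\ne0$ and $\rho\ge3$ throughout its boundary set $I$.

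**Lemma 2.** *Every window contains either a window of linear width one or a curved window. In a curved window the following hold, also with $x$ and $\theta$ exchanged.*

1. *The projection $I\to U$ is a submersion. In particular, $N$ takes open sets to open sets.*
2. *For every $x$, the map $(\theta,x')\mapsto x'$ on $Z_x=\{(\theta,x'):\theta\in I_x,\ x'\in I_\theta\}$ is a submersion on a dense open set. If $G\subset U$ is residual, then $G\cap I_\theta$ is dense in $I_\theta$ for a dense set of $\theta\in I_x$.*
3. *The map $h\mapsto\int h(\theta)\,\delta(f(\cdot,\theta))\,d\theta$ takes compactly supported $H^s$ functions to $H^{s+1/2}$.*

*Proof.* If $\nabla_\theta f$ vanishes on an open part of $I$, then locally $I=\{\alpha(x)=0\}$. The case of $\nabla_xf$ is symmetric. Otherwise, shrink the window so that both gradients are nonzero, and write $I=\{\theta_p=\zeta(x,\theta')\}$. Then
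$$\rho=1+\operatorname{rank}(\nabla_x\zeta,\ \partial_{\theta'}\nabla_x\zeta).$$
If $\rho=2$ throughout, the direction of $\nabla_x\zeta$ does not depend on $\theta'$. Locally, $\zeta$ is then a function of $\theta'$ and $\alpha(x)=\zeta(x,\theta_0')$, and solving for $\alpha$ gives $I=\{\alpha(x)=\beta(\theta)\}$. In each of these cases the new defining function has nonzero gradient, so the linear width is locally one. If $\rho\ge3$ at some point, a small window around it is curved.

Item 1 follows from the nonzero gradients.

For item 2, the map is a submersion whenever $\nabla_\theta f(x,\theta)$ and $\nabla_\theta f(x',\theta)$ are not parallel. Since $\rho\ge3$, the direction of the second vector has nonzero differential as $x'$ moves in $I_\theta$. So the non-parallel points are open and dense. The preimage of $G$ is therefore residual in $Z_x$, and Kuratowski–Ulam applies to $Z_x\to I_x$.

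The operator in item 3 is a Fourier integral operator of order $1/2-(d+p)/4$, associated with the conormal bundle of $I$. The cotangent projections have ranks $d+\rho-1$ and $p+\rho-1$. Hörmander's theorem with $\kappa=2$, after composition with elliptic operators, gives the gain of $1/2$. ∎

**Lemma 3.** *Let $\Psi$ be a smooth, nowhere zero matrix function with $r$ rows on an open set. There are a ball and an $m\le r-1$ such that the span $E_m(x)$ of the columns of $\partial^\alpha\Psi(x)$, $|\alpha|\le m$, is constant on the ball.*

*Proof.* Choose a ball on which $E_0,\dots,E_r$ have constant dimensions. Since $\dim E_0\ge1$, we have $E_m=E_{m+1}$ for some $m\le r-1$. Derivatives of smooth sections of $E_m$ then lie in $E_m$, so $E_m$ is constant. ∎

### A.4 Orthogonality along the boundary forces regularity

Let $\mathbb F$ be a real closed field with its order topology. An *orthogonal pair* on a window consists of residual sets $G\subset U$, $G'\subset V$ and continuous families of subspaces $P(x),Q(\theta)\subset\mathbb F^r$ on them. The dimensions must be constant, and
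$$P(x)\perp Q(\theta)\qquad\text{for all }(x,\theta)\in I\cap(G\times G').$$
An *enlargement* is an orthogonal pair on a subwindow whose subspaces contain the given ones on residual sets.

**Lemma 4.** *On a curved window, every orthogonal pair has an enlargement that is defined and continuous on a whole subwindow. If $\mathbb F=\mathbb R$, it can be taken smooth.*

*Proof.* Replace the pair by an enlargement maximizing $\dim P+\dim Q$. We may assume $U=N(V)$ and $V=N(U)$. Deleting meager sets countably many times, using Kuratowski–Ulam, we arrange that

$(*)$ $G'\cap I_x$ is dense in $I_x$ for $x\in G$, and $G\cap I_\theta$ is dense in $I_\theta$ for $\theta\in G'$.

*Step 1: each family determines the other.* For $x\in G$, let $S(x)$ be the span of the $Q(\theta)$ with $\theta\in G'\cap I_x$. By Lemma 2(1), $(*)$ and continuity, each vector of $S(x_0)$ is approximated by vectors of $S(x)$ as $x\to x_0$ in $G$.

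In any open set, choose $x_0\in G$ maximizing $\dim S$. Near $x_0$, the family $S$ has constant dimension and is therefore continuous. Thus $(S^\perp,Q)$ is an enlargement, and maximality gives $S=P^\perp$ near $x_0$. So $S=P^\perp$ on a residual set, and the symmetric statement holds for $Q$.

Delete the exceptions and restore $(*)$. By continuity, this does not change the spans. Both spanning statements now hold on all of $G$ and $G'$.

*Step 2: continuity.* We use the following observation and its symmetric version. Suppose that $P$ has limits at finitely many points $x_l\in I_\theta$, and that these limits span at least $r-\dim Q$ dimensions. Then $Q$ has a limit at $\theta$.

Indeed, choose $r-\dim Q$ independent vectors from these limits. For $\tilde\theta\in G'$ near $\theta$, the set $G\cap I_{\tilde\theta}$ has points near each $x_l$. Hence $Q(\tilde\theta)$ is the orthogonal complement of vectors converging to the chosen ones.

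Fix $x_0\in G$. Choose finitely many $\theta_j\in G'\cap I_{x_0}$ whose subspaces span $P(x_0)^\perp$. For each $j$, choose finitely many $x_{jl}\in G\cap I_{\theta_j}$ whose subspaces span $Q(\theta_j)^\perp$. For *every* $x$ in a small neighborhood $U_0$ of $x_0$, Lemma 2(1,2) supplies
$$\theta_j'\in I_x\ \text{ near }\theta_j,\qquad x_{jl}'\in G\cap I_{\theta_j'}\ \text{ near }x_{jl}.\tag{2}$$
By the observation, $Q$ has a limit at $\theta_j'$, and this limit is close to $Q(\theta_j)$. Applying the observation again, $P$ has a limit at $x$. So $P$ extends continuously to $U_0$.

Thus $P$ and $Q$ extend continuously to open sets containing $G$ and $G'$. They remain orthogonal on $I$, because $I\cap(G\times G')$ is dense in $I$.

*Step 3: smoothness when $\mathbb F=\mathbb R$.* Work inside these open sets, shrinking $U_0$ so that the points (2) lie in them. Suppose that $Q$ is in $H^s$ near finitely many points of $I_x$ whose subspaces span $P(x)^\perp$. Take a smooth cutoff $\chi\ge0$ that is supported near these points and positive at them, and put
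$$M(\tilde x)=\int\chi(\theta)Q(\theta)\,\delta(f(\tilde x,\theta))\,d\theta.$$
This matrix is continuous and positive semidefinite, and it is in $H^{s+1/2}$ by Lemma 2(3). Its kernel contains $P(\tilde x)$, with equality at $x$ and hence near $x$. So $P$ is a spectral projector of $M$ across a gap, which is a smooth function of $M$. Therefore $P$ is in $H^{s+1/2}$ near $x$. The same holds with the roles exchanged.

Start at $s=0$. By Step 1 and induction, for every $s$ the families are in $H^s$ near each point of $G$ and $G'$. Two more applications along (2) show that, for every $s$, $P$ is in $H^s$ near each point of $U_0$. Thus $P$ is smooth on $U_0$.

To finish, for either field, apply these steps on both sides of a point of $I\cap(G\times G')$. ∎

### A.5 A minimal code does not collapse

Suppose a curved window has a type with all $r_i\le n+1$. Among its subwindows and their types of this kind, minimize $\sum_ir_i$. Using the graph form of $I$, shrink the chosen window so that $I$ is connected, and then so that $U=N(V)$ and $V=N(U)$.

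**The limit code.** Take increasing finite sets $X_\nu\subset U$ and $\Theta_\nu\subset V$ with dense unions, and a code for each $X_\nu\times\Theta_\nu$. Take their ultraproduct along a nonprincipal ultrafilter on $\mathbb N$. This gives sets $X^*,\Theta^*$ and a code over an ultrapower $\mathbb K$ of $\mathbb R$. We use Łoś's theorem, which transfers first-order statements, and countable saturation. A point *lies in* a subset of $U$ or $V$ if almost all of its coordinates do.

A subset of $X^*$ or $\Theta^*$ is *dense in* an open set if every ball in that set contains one of its points. It is *large* if it is dense in some nonempty open set. If a finite union is large, one of its members is large.

Fix one test $F=\langle\phi,\psi\rangle$ of dimension $r$, and normalize $\phi$ and $\psi$ to unit length. A set is *within $w$* of a subspace if all its vectors are at distance at most $w$ from it. It is *$w$-thin* if it is within $w$ of a hyperplane through the origin.

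For $M\in GL_r(\mathbb K)$, the normalizations of $M\phi$ and $M^{-\top}\psi$ give the same signs. We call this *frame $M$*. Lemmas 5 and 6 hold in every frame.

**Certificates.** By minimality, every subwindow contains a finite configuration with no code of the type in which $r$ is lowered by one. (If $r=1$, the test is deleted.) Small perturbations preserve all defined labels. So the subwindow has input balls $U_1,\dots,U_m$ and task balls $V_1,\dots,V_l$ such that no choice of one point per ball has such a code, over $\mathbb R$ or over $\mathbb K$.

Call these balls a *certificate*, and call a choice of one point per input ball a *selection*. Fix one certificate in each subwindow that is a product of rational balls. There are countably many certificates, and every subwindow contains one.

**Lemma 5.** *Let $w\ge0$. If a selection $x_1,\dots,x_m$ is $w$-thin, then the points of $\Theta^*$ in some task ball are covered by the $w$-thin sets $\{\theta:|F(x_a,\theta)|\le w\}$, $a\le m$. The symmetric statement also holds.*

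*Proof.* Otherwise each task ball contains a $\theta_b$ with $|F(x_a,\theta_b)|>w$ for all $a$. Project the $\phi(x_a)$ onto the nearby hyperplane. This changes each value by at most $w$, so it preserves all signs and lowers $r$. That contradicts the certificate. ∎

**Lemma 6.** *If $X^*$ or $\Theta^*$ has a large $w$-thin subset, then every large subset of either has one.*

*Proof.* Let $O\subset U$ be the union of the open sets in which some $w$-thin set is dense. Define $O'\subset V$ likewise.

Let $(x,\theta)\in I$ with $x\in\overline O$. For any open neighborhood $V'$ of $\theta$, the open set $N(V')$ meets an open $U'$ in which a $w$-thin set is dense. Lemma 5, applied to a certificate in $U'\times V'$, shows that $O'$ meets $V'$. Hence $\theta\in\overline{O'}$. The converse implication is symmetric.

Now let $x\in U\cap\overline O$. By Lemma 2(2), the set $N(N(\{x\}))\subset\overline O$ contains a nonempty open set $U''$. Then $N(N(U''))\subset\overline O$ is a neighborhood of $x$. Thus $U\cap\overline O$ is open and closed in $U$, and it is nonempty. Since $U$ is connected, $O$ is dense, and so is $O'$.

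Finally, let $A\subset X^*$ be dense in $U'$. Choose a window $U'\times V'$ such that a $w$-thin set is dense in $V'$. The symmetric form of Lemma 5 covers a ball in $U'$ by finitely many $w$-thin sets. One of them meets $A$ in a large set. The argument for $\Theta^*$ is the same. ∎

In a given frame, define
$$\Gamma=\{w>0:\text{some large set is }w\text{-thin}\}.$$
For a certificate $c$, let $w_c$ be the least $w$ for which one of its selections in $X^*$ is $w$-thin. This minimum exists by Łoś's theorem. Since $F$ has no zero values, Lemma 5 gives $w_c>0$ and $w_c\in\Gamma$. Every large subset of $X^*$ contains a selection, so
$$\text{each }w\in\Gamma\text{ satisfies }w\ge w_c\text{ for some }c.\tag{3}$$

**Lemma 7.** *There is a frame in which $w^2\in\Gamma$ for every infinitesimal $w\in\Gamma$.*

*Proof.* Every two-coloring of $\bigcup_\nu X_\nu$ has a somewhere dense color class, which contains a selection. By compactness of the space of colorings, there is a finite set $S$ such that every two-coloring of $S$ has a monochromatic selection.

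Let $\omega(M)\le1$ be the least $w$ for which a selection in $S$ is $w$-thin in frame $M$. By Łoś's theorem, some frame has $\omega$ at least half of every other value. Take it as the identity frame.

Suppose that $w\in\Gamma$ is infinitesimal and $w^2\notin\Gamma$. Put $v=w^{1/4}$. Consider pairs $(A,M)$ with $A$ large and $\|M\phi\|_\infty\le1$ on $A$, starting from $(X^*,\mathrm{Id})$. Since $w^2\notin\Gamma$, each row of such an $M$ has length at most $w^{-2}$. Hence $|\det M|\le w^{-2r}$.

Suppose a large $A'\subset A$ is $v$-thin in frame $M$, with unit normal $u$. Choose $j$ maximizing $|u_j|$, and replace row $j$ of $M$ by $u^\top M/(v\sqrt r)$. This gives a pair on $A'$ and multiplies $|\det M|$ by at least $1/(rv)>w^{-1/5}$. So the process stops after at most $10r$ steps. By Lemma 6, the final frame $M$ has no large $v$-thin set at all.

By Lemma 5, $\omega(M)>v$, and therefore $\omega(\mathrm{Id})>v/2$. Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $M$, with right singular vectors $e_i$. Neither of the sets
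$$\{x\in S:|\langle\phi,e_1\rangle|\le v/2\},\qquad\{x\in S:\sigma_r|\langle\phi,e_r\rangle|\le v\|M\phi\|\}$$
contains a selection. So some point of $S$ lies outside both. At that point $\sigma_r>v\|M\phi\|>v^2\sigma_1/2$.

A set that is $w$-thin in the identity frame is $(w\sigma_1/\sigma_r)$-thin in frame $M$. But $w\sigma_1/\sigma_r<2w^{1/2}<v$, a contradiction. ∎

From now on we use the frame of Lemma 7.

**Cells.** Let $A_0$ be dense in $U_0$. Suppose that, for each $j\ge1$, every large subset of $A_0$ has a large subset with some property $\mathcal P_j$. We construct *cells* $(O,A)$ of level $j$, where $A$ is dense in the open set $O$ and has $\mathcal P_j$.

Start with $(U_0,A_0)$. Inside each cell $(O,A)$, take a maximal family of next-level cells with disjoint open sets in $O$ and with point sets in $A$. By maximality, the open sets at each level have dense union in $U_0$. Hence the points lying in a cell of every level form a residual set.

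**Lemma 8.** *$\Gamma$ contains no infinitesimal.*

*Proof.* Suppose it does. Since $\Gamma$ is upward closed, Lemma 7 shows that it is closed under products. Put
$$\mathcal O=\{t:|t|\le1/w\text{ for some }w\in\Gamma\},\qquad\mathfrak m=\{t:|t|<w\text{ for all }w\in\Gamma\}.$$
Then $\mathcal O$ is a convex subring of $\mathbb K$ with maximal ideal $\mathfrak m$. The field $\mathbb F=\mathcal O/\mathfrak m$ is real closed and non-archimedean, so it is totally disconnected. By (3), there is a decreasing sequence $w_1,w_2,\dots$ in $\Gamma$ that is eventually below each member of $\Gamma$. It tends to zero in $\mathbb F$.

*Step 1: approximating subspaces.* Call a large set *$a$-flat* if, for every $w\in\Gamma$, each of its large subsets has a large subset within $w$ of an $a$-dimensional subspace. By Lemma 6, every large set is $(r-1)$-flat.

Take an $a$-flat subset of $X^*$ with $a$ minimal. Then $1\le a\le r-1$. This set is not $(a-1)$-flat. So it has a large subset $A_0$, dense in some $U_0$, and there is a $w_0\in\Gamma$, such that no large subset of $A_0$ is within $w_0$ of an $(a-1)$-dimensional subspace.

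Repeat the construction among the tasks lying in $N(U_0)$. This gives a set $B_0$, with its own dimension, that is dense in some $V_0$. Then $U_0\times V_0$ is a window. Use the same infinitesimal $w_0$ on both sides.

Build cells in $A_0$, where $\mathcal P_j$ means being within $w_j$ of an $a$-dimensional subspace. Do the same in $B_0$. Let $(O,A)$ be a level-$j$ cell with subspace $P_j$. For any unit vector $u$ and any $v\ge w_j$, we claim that
$$|\langle\phi,u\rangle|\le v\text{ on a large subset of }A\quad\Longrightarrow\quad\|P_ju\|\le3v/w_0.\tag{4}$$
Indeed, suppose $P_ju\ne0$. That subset is within $w_j+2v/\|P_ju\|\le3v/\|P_ju\|$ of the $(a-1)$-dimensional subspace $P_j\cap u^\perp$. This bound must exceed $w_0$. The same claim holds for task cells.

Apply (4) to the unit normals of the subspace of any descendant cell. Since the dimensions agree, that subspace is within $3w_j/w_0$ of $P_j$ in operator norm. Now let $x$ lie in a cell of every level. Saturation gives a subspace $P(x)$ within $3w_j/w_0$ of its level-$j$ subspace for all $j$. Modulo $\mathfrak m$, this is a continuous family on a residual set. Define $Q(\theta)$ in the same way.

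*Step 2: orthogonality.* Let $(O,A)$ and $(O',B)$ be level-$j$ cells, with subspaces $P_j$ and $Q_j$, such that $O\times O'$ is a window. For any ball $U'\subset O\cap N(O')$, apply Lemma 5 to a certificate in $U'\times O'$ and a selection from $A$. It gives a point $x\in A$ in $U'$ such that $|F(x,\cdot)|\le w_j$ on a large subset of $B$. By (4), $\|Q_j\phi(x)\|\le3w_j/w_0$.

Since $U'$ was arbitrary, such points form a large subset of $A$. Applying (4) to unit vectors in $Q_j$ gives
$$\|P_jQ_j\|\le9w_j/w_0^2.$$
Letting $j\to\infty$ shows that $(P,Q)$ is an orthogonal pair over $\mathbb F$.

*Step 3: connectedness.* By Lemma 4, on a residual subset of some ball $U_1$, the family $P$ is contained in a family that is continuous on all of $U_1$. Its subspaces are proper because $Q\ne0$. It is constant because $U_1$ is connected and $\mathbb F$ is totally disconnected.

Lift a unit normal of this constant subspace to a unit vector $u\in\mathbb K^r$. For each level-$j$ cell $(O,A)$ meeting $U_1$, we get $\|P_ju\|\le4w_j/w_0$. Hence $|\langle\phi,u\rangle|\le5w_j/w_0$ on $A$. The union of these sets $A$ is dense in $U_1$.

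A fixed certificate $c$ with input balls in $U_1$ therefore has $w_c\le5w_j/w_0$ for every $j$. So $w_c\in\mathfrak m$, which contradicts $w_c\in\Gamma$. ∎

### A.6 The local characterization (Sec. 3.2)

*Proof of Theorem 1.* The first inequality is immediate. For the converse, Lemma 2 lets us assume that the window is curved. By Lemma 1, we may take the minimal limit code of App. A.5, with each test in its frame from Lemma 7.

*Real limits.* Build cells in $X^*$, where $\mathcal P_j$ now means that each $\phi_i$ is within $1/j$ of a fixed real unit vector. This is possible because spheres have finite covers by small balls. The centers of nested cells converge. We obtain continuous unit vectors $\bar\phi_i(x)$ on a residual set $G$, with $\|\phi_i-\bar\phi_i(x)\|\le2/j$ on the point set of the level-$j$ cell containing $x$. Construct $\bar\psi_i$ on $G'$ in the same way.

The vectors $\bar\phi_i$ span $\mathbb R^{r_i}$ on every residual subset of a ball. Otherwise, for every $j$, a $(2/j)$-thin set would be dense in that ball. Some $w_c$ would then be infinitesimal, contrary to Lemma 8.

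*One test vanishes on the boundary.* At each point of $I\cap(G\times G')$, some $\langle\bar\phi_i,\bar\psi_i\rangle$ is zero. Otherwise, for large $j$, all tests would have constant signs on the product of the point sets of the two level-$j$ cells. That product contains both labels, since $\nabla f\ne0$. This contradicts the definition of a code.

These finitely many zero sets are relatively closed and cover $I\cap(G\times G')$. So one of them has relative interior. For that test, the lines spanned by $\bar\phi_i$ and $\bar\psi_i$ form an orthogonal pair on a subwindow. Write $r=r_i\le n+1$. Lemma 4 gives smooth nonzero projectors $P(x),Q(\theta)$ with $PQ=0$ on $I$, and with $\bar\phi_i(x)\in P(x)$ on a residual set.

*The vanishing has finite order.* Apply Lemma 3 to $P$ inside $N(V)$, and shrink $U$ to the resulting ball. The constant span contains the vectors $\bar\phi_i(x)$ on a residual set, so it is $\mathbb R^r$. Since $Q\ne0$, the $x$-derivatives of $PQ$ of order below $r$ cannot all vanish at any point.

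There is therefore a largest $j\ge1$ such that $PQ=f^jR$ with $R$ smooth. Some entry $R_{ab}$ is nonzero at a point of $I$. Choose a derivative $\partial$ in $x$ with $\partial f\ne0$ there. Then
$$\big\langle\partial^{j-1}P(x)e_a,\ Q(\theta)e_b\big\rangle=\partial^{j-1}(f^jR_{ab})=uf,$$
where $u$ is smooth and equals $j!\,(\partial f)^{j-1}R_{ab}$ on $I$.

Shrink the window, and change a sign if needed, so that $u>0$. The vector $\partial^{j-1}P(x)e_a$ is nonzero at the chosen point, since $\nabla_\theta f\ne0$. Divide it locally by the absolute value of a nonzero coordinate. That coordinate becomes constant, which leaves an affine probe on $r-1\le n$ smooth features. ∎

*Proof of Corollary 1.* Fix $k$ and a rational $\gamma>0$. Suppose the tasks for which the conclusion fails are dense in an open set $V'$. On a finite input set, each task in $V'$ agrees, wherever it is defined, with one of these nearby tasks. So $\operatorname{err}_{n,k}\le1/2-\gamma$ on $U\times V'$, and Theorem 1 contradicts the hypothesis. The exceptional tasks thus form a countable union of nowhere dense sets. ∎

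### A.7 The global characterization (Sec. 3.3)

*Proof of Theorem 2.* Let $\Sigma$ be a wall. Near one of its points, the task is $\operatorname{sign}q$ for an analytic $q$ with $\nabla q\ne0$. Apply Theorem 1 to
$$f(x,(b,\lambda))=q((x-b)/\lambda)$$
near that point and $(b,\lambda)=(0,1)$. We obtain a window $U\times V$ and a smooth encoder $g$ of width $n$.

Apply Lemma 3 to $(g,1)$ inside $N(V)$. On the resulting ball, let $E$ be the function space spanned by $1,g_1,\dots,g_n$. By that lemma, a member of $E$ whose derivatives through order $n$ vanish at a point is identically zero.

Fix $x_0$ in this ball and $(b,\lambda)\in I_{x_0}$. Choose a basis $e_1,\dots,e_r$ of $E$ adapted to the order of vanishing at $x_0$. Its lowest-order Taylor forms $p_1,\dots,p_r$ are linearly independent homogeneous polynomials of degrees $m_i\le n$.

Let $z(\tau)$ be an analytic local parametrization of $b+\lambda\Sigma-x_0$ with $z(0)=0$. For $s$ near $1$, the hypersurface $x_0+sz(\tau)$ lies in the boundary of the task $(x_0+s(b-x_0),s\lambda)\in V$. The probe for that task is a nonzero member of $E$ that vanishes on it. Hence the $r$ Taylor series in $\tau$ of
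$$s^{-m_i}e_i(x_0+sz(\tau)),\qquad i=1,\dots,r,$$
are linearly dependent.

Each coefficient of these series is a polynomial in $s$. Every $r\times r$ minor of the coefficient matrix vanishes for $s$ near $1$, so it also vanishes at $s=0$. There the series are those of $p_i(z(\tau))$. By analyticity, a nonzero combination of the $p_i$ vanishes on an open piece of $b+\lambda\Sigma-x_0$. Since $\Sigma$ is connected, it vanishes on the whole hypersurface. This proves the degree bound, and with it $1\Rightarrow2$.

Now assume tameness and statement 2. For a given task, multiply the polynomials of the at most $N$ walls from Definition 3. This gives a nonzero polynomial $\Pi$ of bounded degree. A closed finite union of submanifolds of codimension at least two cannot disconnect a connected open set. So the task is constant, where defined, on each component of $\{\Pi\ne0\}$.

By local constancy, a point of the task's domain has label $+1$ exactly when it lies in the closure of the union of the positive components. By cylindrical decomposition and quantifier elimination [25], this closure is described by sign conditions whose number and degrees are bounded in terms of $d$ and $\deg\Pi$. The encoder consisting of all monomials up to that degree proves statement 3. Finally, $3\Rightarrow1$ is immediate. ∎
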